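\documentclass[12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Kolmogorov--Arnold against bounded translations: one grid suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    Dzhenzher proved that an approximate Kolmogorov--Arnold representation, with fixed piecewise linear ``inner'' functions and one ``outer'' function, can withstand all translations of the hidden layer up to a prescribed size.
    We give a half-page proof of this theorem, with the same constants and from first principles.
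    The original proof gives each summand its own family of boxes and then keeps the families apart.
    In ours, all summands round the input to the same grid, the rounding is done by a path along edges of cubes, and the ``outer'' function is one table of values of the target function.
\end{abstract}

\maketitle

\section{History and introduction}

Hilbert's 13th problem asks whether a root of the general equation of degree seven is a superposition of functions of two variables; see~\cite{Morris}.
For continuous functions, Arnold~\cite{Arnold} and Kolmogorov~\cite{Kolmogorov} showed that it is.
In fact, by the Kolmogorov--Arnold representation theorem (KART; Theorem~\ref{t:kart}), addition and continuous functions of one variable generate all continuous functions on a cube.
Lorentz~\cite{Lorentz} and Sprecher~\cite{Sprecher} reduced the number of functions involved, and Hedberg~\cite{Hedberg} and Kahane~\cite{Kahane} gave proofs by Baire category.
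The link with neural networks led to approximate versions of KART \cite{Kurkova,IP,SCTW} and to Kolmogorov--Arnold Networks~\cite{KAN}.

Dzhenzher and Freedman~\cite{DF} asked what remains of KART when an adversary reparameterises the hidden layer.
They handled countable families of homeomorphisms, allowing the ``outer'' function to depend on the adversary's choice.
Dzhenzher~\cite{Dz} then obtained an approximate representation in which one ``outer'' function serves all translations of a given bounded size (Theorem~\ref{t:main}).
Later papers treat discontinuous targets~\cite{DzDisc} and random translations~\cite{DzRand}; the proof in~\cite{Dz} is the only earlier proof of Theorem~\ref{t:main} that we know.

That proof follows the classical scheme.
Each summand has its own family of boxes and its own samples of the target function, so the ``outer'' function must be able to tell which summand is calling it.
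The point of this note is that the summands need not be told apart.
If they all round the input to one grid, they can share one table of samples, and the boxes are no longer needed.

In Section~\ref{s:defs} we state the theorem, and in Section~\ref{s:proof} we prove it.
Section~\ref{s:discuss} compares the proof with earlier work and adds two remarks on the statement.
Section~\ref{s:concl} closes with a question.

\section{Background and main results}\label{s:defs}

We use the notation of~\cite{Dz}.
A matrix $\phi\colon[0,1]\to\R^{n\times m}$ is a family of functions $\phi_{j,i}\colon[0,1]\to\R$, where $1\leq j\leq n$ and $1\leq i\leq m$.
Piecewise linear functions are continuous and have finitely many pieces.
We write $\norm{\cdot}$ for the sup-norm of a function, $\abs{\cdot}_\infty$ for the max-norm of a vector, and
\[
    \omega_f(d):=\sup\bigl\{\abs{f(x)-f(y)} : x,y\in[0,1]^n,\ \abs{x-y}_\infty\leq d\bigr\}.
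\]

The classical theorem is recalled for comparison only, in the form with one ``outer'' function due to Lorentz.

\begin{theorem}[Kolmogorov, Arnold; 1957]\label{t:kart}
    For every integer $n>1$ there is a continuous matrix $\phi\colon[0,1]\to\R^{n\times(2n+1)}$ such that every continuous $f\colon[0,1]^n\to\R$ has the form
    \[
        f(x)=\sum_{i=1}^{2n+1}g\Biggl(\sum_{j=1}^n\phi_{j,i}(x_j)\Biggr)
    \]
    for some continuous $g\colon\R\to\R$.
\end{theorem}

The result we prove is \cite[Theorem~2.3]{Dz}.

\begin{theorem}[Dzhenzher; 2026]\label{t:main}
    Fix integers $m>n>1$ and real numbers $C>0$, $\delta_0>0$ and $0<\gamma<\frac1m$.
    There is an ``inner'' piecewise linear matrix $\phi\colon[0,1]\to\R^{n\times m}$ with the following property.

    Every continuous $f\colon[0,1]^n\to\R$ admits an ``outer'' piecewise linear function $g\colon\R\to\R$ which is $\frac{2\norm f}{\delta_0(m-n)}$-Lipschitz, has $\norm g\leq\frac{\norm f}{m-n}$, and satisfies
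    \begin{equation}\label{eq:main}
        \abs{f(x)-\sum_{i=1}^m g\Biggl(\sum_{j=1}^n\phi_{j,i}(x_j)+t_i\Biggr)}
        \leq\omega_f(\gamma(m-1))+\frac{n}{m-n}\norm f
    \end{equation}
    for all $x\in[0,1]^n$ and all $t\in[-C,C]^m$.
\end{theorem}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

Take a positive integer $N$ with $\frac1N\leq\gamma(m-1)$, and let $G:=\{0,\frac1N,\frac2N,\ldots,1\}$.

\smallskip
\emph{The ``inner'' matrix.}
Define a piecewise linear path $\psi\colon[0,1]\to[0,1]^m$ as follows.
While $s$ runs between neighbouring points $a<b$ of $G$, the point $\psi(s)$ travels at constant speed from $(a,\ldots,a)$ to $(b,\ldots,b)$ along $m$ edges of the cube $[a,b]^m$, raising its coordinates one after another.
On an edge, at most one coordinate differs from both $a$ and $b$.
So, for every $s$,
\begin{equation}\label{eq:path}
    \psi_i(s)\notin G\ \text{ for at most one }i,
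    \qquad\text{and}\qquad
    \abs{\psi_i(s)-s}\leq\tfrac1N\ \text{ for all }i.
\end{equation}
Put $\phi_{j,i}:=\lambda_j\psi_i$, where $\lambda_j:=(2C+\delta_0)N(N+1)^{j-1}$.

\smallskip
\emph{The ``outer'' function.}
For $p\in G^n$, the number $\lambda\cdot p=\sum_j\lambda_jp_j$ is $2C+\delta_0$ times the integer whose digits in base $N+1$ are $Np_1,\ldots,Np_n$.
Hence the segments $[\lambda\cdot p-C,\lambda\cdot p+C]$ are at least $\delta_0$ apart, and, given $f$, we may set
\begin{equation}\label{eq:table}
    g(\lambda\cdot p+\tau):=\frac{f(p)}{m-n}
    \qquad\text{for } p\in G^n,\ \abs\tau\leq C.
\end{equation}
Extend $g$ linearly across the gaps and by constants on the two remaining rays.
Then $\norm g\leq\frac{\norm f}{m-n}$, and every slope of $g$ is at most $2\norm g/\delta_0$ in absolute value, as required.

\smallskip
\emph{The estimate.}
Fix $x$ and $t$.
The $i$-th summand in~\eqref{eq:main} is $g(\lambda\cdot p^i+t_i)$, where
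\[
    p^i:=\bigl(\psi_i(x_1),\ldots,\psi_i(x_n)\bigr).
\]
By~\eqref{eq:path}, we have $\abs{p^i-x}_\infty\leq\frac1N$ for all $i$, and each of the $n$ numbers $x_j$ keeps at most one of the points $p^1,\ldots,p^m$ out of $G^n$.
So we can choose $m-n$ indices $i$ with $p^i\in G^n$.
By~\eqref{eq:table}, their summands add up to the arithmetic mean of the corresponding values $f(p^i)$, which is within $\omega_f(\frac1N)\leq\omega_f(\gamma(m-1))$ of $f(x)$.
Each of the other $n$ summands is at most $\frac{\norm f}{m-n}$ in absolute value.
This proves~\eqref{eq:main}.\qed

\section{Discussion of the result}\label{s:discuss}

We begin with what has been removed.
The proof in~\cite[Section~3]{Dz} builds $m$ shifted families of segments, truncates and numbers them, forms their product boxes, and chooses a sample point in every box.
It then adds offsets to the ``inner'' functions so that each family is sent into its own window of the real line.
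One lemma shows that the windows are far apart, and another computes how many families cover a given point \cite[Lemmas~3.2 and~3.3]{Dz}.
In our proof, the vector $p^i$ produced by the path is itself the sample point.
Two summands that reach the same grid point therefore ask $g$ for the same value.
This removes the families, the choice of sample points, the offsets, the windows and the lemma separating them.
The covering computation is replaced by the fact that only one coordinate varies along an edge of a cube.

The ``outer'' function also becomes smaller.
For the least admissible $N$ and $\gamma\to0$, it has $(N+1)^n\sim(\gamma(m-1))^{-n}$ prescribed values, against $\sim m(\gamma m)^{-n}$ in~\cite{Dz}.
The saving tends to a factor of $m(1-\frac1m)^n>m-n$.

Several ingredients are borrowed.
Positional notation with step $2C+\delta_0$, and constant pieces of $g$ of length $2C$ that absorb the translation, come from~\cite{Dz}.
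Staircase functions rising on disjoint intervals, and the resulting count of $n$ bad summands, go back to Kolmogorov~\cite{Kolmogorov}; the coordinates of our path are such staircases.
The final split into good and bad summands is the usual one, as in \cite[Lemma~3.1]{DF} and \cite[Lemmas~3.4 and~3.5]{Dz}.
The form $\lambda_j\psi_i$ is due to Sprecher~\cite{Sprecher}, and Kahane~\cite{Kahane} viewed the ``inner'' functions as a curve.
Rounding to a grid, encoding the grid point by its digits and reading a table is a standard device in approximation by neural networks~\cite{SYZ}.
There, the region where continuous rounding fails has been treated by taking medians of shifted copies~\cite{LSYZ}.
The approximate superpositions of \cite{IP,SCTW} use similar staircases, but with a separate family of boxes and a separate ``outer'' function for each summand.
Our contribution is the observation that a common grid and a common table suffice for Theorem~\ref{t:main}.

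The remaining two remarks are not needed for the proof.

First, the same matrix $\phi$ gives better constants, because the first coordinate of $p^i$ need not lie in~$G$.
Replace $m-n$ by $m-n+1$ in~\eqref{eq:table}; the bounds on $\norm g$ and on the slopes improve accordingly.
By~\eqref{eq:path}, we can choose $m-n+1$ indices $i$ for which the last $n-1$ coordinates of $p^i$ lie in~$G$.
Let $a<b$ be neighbouring points of $G$ with $x_1\in[a,b]$, so that $\psi_i(x_1)\in[a,b]$.
For a chosen $i$, changing the first coordinate of $p^i$ to $a$ and to $b$ gives points $q,q'\in G^n$, both within $\frac1N$ of $x$.
Their segments are consecutive, since $\lambda\cdot q'-\lambda\cdot q=2C+\delta_0$.
As $\lambda\cdot p^i+t_i\in[\lambda\cdot q-C,\lambda\cdot q'+C]$, the $i$-th summand lies between $\frac{f(q)}{m-n+1}$ and $\frac{f(q')}{m-n+1}$.
Summing as before, we obtain~\eqref{eq:main} with the right-hand side
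\[
    \omega_f(\gamma(m-1))+\frac{n-1}{m-n+1}\norm f.
\]
The coefficient of $\norm f$ is now below $1$ for $m\geq2n-1$, rather than for $m\geq2n+1$.

Second, \cite[Section~5]{Dz} asks whether a better $\phi$ could make the representation exact, or could be chosen before $C$ is known.
As long as $g$ is independent of $t$, neither is possible.
Let $\phi$ be any continuous matrix, put $\Phi_i(x):=\sum_j\phi_{j,i}(x_j)$, and suppose that the left-hand side of~\eqref{eq:main} is at most $E$ for all $x$ and $t$.
Then
\[
    \abs{f(x)-f(y)}\leq2E
    \qquad\text{whenever}\qquad
    \abs{\Phi(x)-\Phi(y)}_\infty\leq2C,
\]
because the adversary can move both $\Phi(x)$ and $\Phi(y)$ to their midpoint.
If $E=0$, then $f$ is locally constant, hence constant.
If $\phi$ is fixed and $C$ is large, then the inequality applies to all $x,y$, so $f(x)=2x_1-1$ forces $E\geq1$.
Yet for this $f$ the right-hand side of~\eqref{eq:main} is below $1$ when $m\geq2n+1$ and $\gamma$ is small.
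A measure-theoretic form of the obstruction to exactness appears in the converse part of \cite[Theorem~2.3]{DzRand}.

\section{Conclusion and further research}\label{s:concl}

Theorem~\ref{t:main} follows from two explicit objects: the path~\eqref{eq:path} and the table~\eqref{eq:table}.
The same objects show that the coefficient $\frac{n}{m-n}$ in~\eqref{eq:main} can be lowered to $\frac{n-1}{m-n+1}$.
We do not know the best coefficient compatible with the bound $\norm g\leq\frac{\norm f}{m-n}$.

\end{document}
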